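# Subsolutions of an Isaacs equation and the second moment of importance sampling: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis and Wang showed that the second moment of the importance sampling estimator built from a generalized subsolution/control decays at an exponential rate no smaller than the initial value of the subsolution. We give a short and elementary proof for uniformly recurrent Markov additive processes whose increments have uniformly finite exponential moments of all orders. The scheme is paired with a dual scheme, and the subsolution inequality bounds the product of their densities from below along every path. The theorem follows because the dual density has mean one. The proof also gives the bound for every $n$, up to a constant factor.

## 1 Introduction and background

Dupuis and Wang [6, 7] related importance sampling for rare events to a differential game, and then showed in [8, 9] that a subsolution $\bar W$ of the Isaacs equation of this game suffices to design a scheme. Their main result [8, Theorem 2.2 and Remark 2.4] states that the second moment $V^n$ of the estimator satisfies

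$$\liminf_{n\to\infty}-\frac1n\log V^n\ge \bar W(0,0).$$

The proof in [9] represents $V^n$ in terms of relative entropy and passes to the limit by weak convergence; see also [4]. The purpose of this paper is to replace that analysis by a pathwise inequality. Under uniform recurrence and uniformly finite exponential moments (Condition 2.1), we prove that $V^n\le Ce^{-n\bar W(0,0)}$ for all $n$.

The idea is as follows. Suppose that $E[G]$ is estimated by sampling from a law with density $\bar\Lambda$, so that the second moment is $E[G^2/\bar\Lambda]$. If a second probability density $\hat\Lambda$ satisfies $G^2\le\varepsilon\bar\Lambda\hat\Lambda$, then

$$E[G^2/\bar\Lambda]\le\varepsilon E[\hat\Lambda]=\varepsilon .$$

A subsolution/control supplies such a density. One keeps the mixture weights $\rho_k$ and replaces each control $\bar\alpha_k$ by $-s_k-\bar\alpha_k$, where $D\bar W=\sum_k\rho_ks_k$. What remains is Jensen's inequality, the mean value theorem and a telescoping sum. No variational representation, tightness argument, ergodic theorem or large deviation principle is needed.

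The closest earlier arguments are the verification arguments for queueing networks in [5] and, with Markov modulation, in [12], and the Lyapunov inequalities of [2], which are related to subsolutions in [3]. For iid increments our proof is a rearrangement of a one-step inequality of that type. The use of Jensen's inequality on the mixture goes back to [9], and the Legendre computation in Section 3.1 appears in [7, Section 4.1].

For Markov chains the likelihood ratio also contains ratios of eigenfunctions. These are singled out in [7] as the main difficulty, and are handled there by freezing the control on blocks of time. Our contribution is the dual scheme, which treats the mixture and the eigenfunctions together: all the ratios become increments of one explicit bounded function.

Section 2 gives the setting and states the theorem, and Section 3 proves it. The standard facts about eigenfunctions that we need are proved in an appendix, so no result of [4]–[9] is used.

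## 2 The setting and the main result

### 2.1 Basic setup

Let $S$ be a Polish space and $p(y,dz,db)$ a probability kernel from $S$ to $S\times\mathbb R^d$. Fix $Y_0\in S$, and let $\mathcal F_j$ be generated by $(Y_i,b_i)$, $1\le i\le j$. Under $P$, the conditional law of $(Y_{j+1},b_{j+1})$ given $\mathcal F_j$ is $p(Y_j,\cdot)$. For fixed $n$ set

$$X_j=\frac1n\sum_{i=1}^j b_i,\qquad 0\le j\le n .$$

The choice $b_i=g(Y_i)$ gives the model of [8, Section 2], and a one-point space $S$ gives sums of iid vectors. For $\alpha\in\mathbb R^d$ define the kernel

$$Q_\alpha(y,dz)=\int_{\mathbb R^d}e^{\langle\alpha,b\rangle}p(y,dz,db),$$

and let $Q^m_\alpha$ be its $m$th power. The technical hypotheses are not listed in [8], so we state ours in full.

**Condition 2.1**

(a) For every $R\ge0$, $\ M(R)\doteq\sup_y\int e^{R\|b\|}p(y,dz,db)<\infty$.

(b) There is $m\in\mathbb N$ with the following property. For every $R$ there is $\kappa\in(0,1)$ such that $Q_\alpha^m(y,\cdot)\ge\kappa\, Q^m_\alpha(y',\cdot)$ for all $y,y'\in S$ and $\|\alpha\|\le R$.

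**Remark 2.1** Condition 2.1 holds in the uniformly recurrent setting of [7, 9]. There $p(y,dz,db)=p(y,dz)\mu(db|z)$, and for some $m$, some $a\in(0,1)$ and some probability measure $\nu$,

$$a\nu\le p^{(m)}(y,\cdot)\le a^{-1}\nu\ \text{ for all }y,\qquad \sup_z\int e^{\langle\alpha,b\rangle}\mu(db|z)<\infty\ \text{ for all }\alpha .$$

Indeed, $e^{R\|b\|}$ is bounded by a sum of $2d$ exponentials of linear functions. Hence $N=\sup_z\int e^{R\|b\|}\mu(db|z)$ is finite, which gives (a). For $\|\alpha\|\le R$, Jensen's inequality puts $\int e^{\langle\alpha,b\rangle}\mu(db|z)$ in $[N^{-1},N]$. Thus $N^{-m}p^{(m)}\le Q_\alpha^m\le N^mp^{(m)}$, and (b) holds with $\kappa=a^2N^{-2m}$. No continuity of the kernels is required.

The schemes are defined through the eigenvalue problem

$$\int_S e^{h(z;\alpha)}Q_\alpha(y,dz)=e^{H(\alpha)+h(y;\alpha)},\qquad y\in S. \tag{2.1}$$

In the notation of [8], $e^{h}$ is the eigenfunction $r$. We normalize $h$ by $h(y_*;\alpha)=0$ for a fixed $y_*\in S$. The next lemma is classical in substance [10] and is proved in the appendix. In the iid case $h=0$ and $H$ is the log-moment generating function.

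**Lemma 2.2** *Under Condition 2.1, equation (2.1) has a unique normalized real-valued measurable solution $(H(\alpha),h(\cdot;\alpha))$ for each $\alpha$. The function $H$ is convex. On bounded sets of $\alpha$, the function $h(y;\alpha)$ is bounded and Lipschitz in $\alpha$, uniformly in $y$.*

Let $L(\beta)=\sup_\alpha[\langle\alpha,\beta\rangle-H(\alpha)]$. A finite convex function on $\mathbb R^d$ is continuous and equals its biconjugate [11, Corollary 10.1.1 and Theorem 12.2], so

$$H(\alpha)=\sup_\beta\,[\langle\alpha,\beta\rangle-L(\beta)]. \tag{2.2}$$

### 2.2 The Isaacs equation and subsolutions

The Isaacs equation is $W_t+\sup_\alpha\inf_\beta\mathbb H(DW;\alpha,\beta)=0$, where

$$\mathbb H(s;\alpha,\beta)=\langle s,\beta\rangle+L(\beta)+\langle\alpha,\beta\rangle-H(\alpha).$$

The following is Definition 2.1 of [8].

**Definition 2.3** Let $\bar W$, $\rho_k$ and $\bar\alpha_k$, $1\le k\le K$, be functions on $\mathbb R^d\times[0,1]$. They form a *generalized subsolution/control* if $\rho_k\ge0$, $\sum_k\rho_k=1$, and there are functions $r_k,s_k$ such that

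$$\bar W_t=\sum_k\rho_kr_k,\qquad D\bar W=\sum_k\rho_ks_k,\qquad r_k+\inf_\beta\mathbb H(s_k;\bar\alpha_k,\beta)\ge0\ \text{ for each }k,$$

with all of $r_k,s_k,\rho_k,\bar\alpha_k$ bounded and Lipschitz.

In particular, the full gradient $\nabla\bar W=(D\bar W,\bar W_t)$ is bounded and Lipschitz.

### 2.3 The importance sampling algorithm

Write $\xi_j=(X_j,j/n)$, and for $0\le j<n$ let

$$\ell_j(\alpha)=\exp\{\langle\alpha,b_{j+1}\rangle-H(\alpha)+h(Y_{j+1};\alpha)-h(Y_j;\alpha)\}.$$

By (2.1), $E[\ell_j(\alpha)\,|\,\mathcal F_j]=1$ whenever $\alpha$ is $\mathcal F_j$-measurable. At step $j$ the algorithm of [8] picks an index $k$ with probability $\rho_k(\xi_j)$ and then samples from the kernel twisted by $\bar\alpha_k(\xi_j)$. Its law $\bar P$ on $\mathcal F_n$ therefore has density $\prod_{j<n}\bar\Lambda_j$ with respect to $P$, where

$$\bar\Lambda_j=\sum_k\rho_k(\xi_j)\,\ell_j(\bar\alpha_k(\xi_j)).$$

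Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be Borel. The estimator of $E[e^{-nF(X_n)}]$ is $Z^n=e^{-nF(X_n)}\prod_{j<n}\bar\Lambda_j^{-1}$, sampled under $\bar P$. Its second moment is

$$V^n=\bar E[(Z^n)^2]=E\Big[e^{-2nF(X_n)}\prod_{j<n}\bar\Lambda_j^{-1}\Big]. \tag{2.3}$$

### 2.4 The main result

**Theorem 2.4** *Assume Condition 2.1. Let $(\bar W,\rho_k,\bar\alpha_k)$ be a generalized subsolution/control such that $\bar W(x,1)\le2F(x)$ for all $x$. Then there is $C<\infty$, independent of $n$, $F$ and $Y_0$, such that*

$$V^n\le Ce^{-n\bar W(0,0)}\qquad\text{for all }n\ge1 .$$

*In particular, $\liminf_{n\to\infty}-\frac1n\log V^n\ge\bar W(0,0)$.*

To estimate $P\{X_n\in A\}$, take $F=0$ on $A$ and $F=+\infty$ elsewhere. The terminal condition then reads $\bar W(x,1)\le0$ on $A$, and we obtain Theorem 2.2 of [8]. General $F$ gives the extension in Remark 2.4 of [8].

## 3 Proof of the main result

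### 3.1 The dual control

Define

$$\hat\alpha_k=-s_k-\bar\alpha_k,\qquad \hat\Lambda_j=\sum_k\rho_k(\xi_j)\,\ell_j(\hat\alpha_k(\xi_j)).$$

Then $E[\hat\Lambda_j\,|\,\mathcal F_j]=1$. By (2.2), $\inf_\beta\mathbb H(s_k;\bar\alpha_k,\beta)=-H(\hat\alpha_k)-H(\bar\alpha_k)$. The subsolution inequality therefore says that

$$H(\bar\alpha_k)+H(\hat\alpha_k)\le r_k. \tag{3.1}$$

The eigenfunctions of the two schemes are collected in

$$u(y,\xi)=\sum_k\rho_k(\xi)\big[h(y;\bar\alpha_k(\xi))+h(y;\hat\alpha_k(\xi))\big].$$

By Lemma 2.2, $u$ is bounded and Lipschitz in $\xi$, uniformly in $y$. So there is a constant $c$ such that $|u|\le c$ and

$$\|\nabla\bar W(\xi)-\nabla\bar W(\xi')\|+|u(y,\xi)-u(y,\xi')|\le c\min\{1,\|\xi-\xi'\|\}. \tag{3.2}$$

### 3.2 A pathwise inequality

We use the concavity of the logarithm, and then $\bar\alpha_k+\hat\alpha_k=-s_k$ together with (3.1). With $\rho_k,\bar\alpha_k,\hat\alpha_k$ evaluated at $\xi_j$,

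$$
\begin{aligned}
\log(\bar\Lambda_j\hat\Lambda_j)&\ge\sum_k\rho_k\big[\log\ell_j(\bar\alpha_k)+\log\ell_j(\hat\alpha_k)\big]\\
&\ge-\langle D\bar W(\xi_j),b_{j+1}\rangle-\bar W_t(\xi_j)+u(Y_{j+1},\xi_j)-u(Y_j,\xi_j).
\end{aligned}
$$

Let $B_j=1+\|b_{j+1}\|$ and $\theta_j=\min\{1,B_j/n\}$, and note that $\xi_{j+1}-\xi_j=(b_{j+1},1)/n$. By the mean value theorem and (3.2), the first two terms on the right differ from $n\bar W(\xi_j)-n\bar W(\xi_{j+1})$ by at most $c\theta_jB_j$. By (3.2) again, the third term differs from $u(Y_{j+1},\xi_{j+1})$ by at most $c\theta_j\le c\theta_jB_j$. Hence, with $\Phi_j=n\bar W(\xi_j)-u(Y_j,\xi_j)$,

$$\log(\bar\Lambda_j\hat\Lambda_j)\ge\Phi_j-\Phi_{j+1}-2c\theta_jB_j .$$

Now sum over $j<n$. Since $\Phi_0-\Phi_n\ge n\bar W(0,0)-2nF(X_n)-2c$, we obtain

$$e^{-2nF(X_n)}\prod_{j<n}\bar\Lambda_j^{-1}\ \le\ e^{2c-n\bar W(0,0)}\prod_{j<n}e^{2c\theta_jB_j}\hat\Lambda_j. \tag{3.3}$$

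### 3.3 Taking expectations

By (2.3), the left side of (3.3) has expectation $V^n$. It remains to bound the expectation of the product on the right, uniformly in $n$.

CASE 1. Suppose the increments are bounded, as when $b_i=g(Y_i)$ with $g$ bounded. Then $\sum_j\theta_jB_j\le\max_jB_j^2$ is bounded, and $E\prod_j\hat\Lambda_j=1$. This proves the theorem in this case.

CASE 2. In general, convexity gives $e^{\theta a}\le1+\theta e^a$ for $\theta\in[0,1]$, and so

$$e^{2c\theta_jB_j}\le1+\frac1nB_je^{2cB_j}.$$

The $\hat\alpha_k$ are bounded, and $H$ and $h$ are bounded on bounded sets of $\alpha$. Hence $\hat\Lambda_j\le e^{c_1B_j}$ for a constant $c_1$. By Condition 2.1(a) there is a constant $c_2$ such that

$$E\big[e^{2c\theta_jB_j}\hat\Lambda_j\,\big|\,\mathcal F_j\big]\le1+\frac1nE\big[B_je^{(2c+c_1)B_j}\,\big|\,\mathcal F_j\big]\le1+\frac{c_2}n .$$

Successive conditioning bounds the expectation of the product by $(1+c_2/n)^n\le e^{c_2}$. The theorem holds with $C=e^{2c+c_2}$. ∎

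### 3.4 Discussion

**Remark 3.1** The schemes constructed in [8, Section 3] have $\bar\alpha_k=-s_k/2$, so they are their own duals. If the increments are also bounded, dividing (3.3) by $\prod_j\hat\Lambda_j=\prod_j\bar\Lambda_j$ gives $(Z^n)^2\le Ce^{-n\bar W(0,0)}$ almost surely. In this case the bound holds for each sample, and not only in the mean.

**Remark 3.2** Condition 2.1(b) is used only through Lemma 2.2. The theorem therefore also holds for $b_i=g(Y_i)$ with $Y$ any irreducible finite-state chain, periodic or not. For such a chain the Perron root of $Q_\alpha$ is algebraically simple, so the root and its normalized positive eigenvector are smooth in $\alpha$. Convexity of $H$ follows as in the last step of the appendix.

**Remark 3.3** Like the theorem in [8], our result concerns a finite time horizon and a function $H$ that is finite everywhere. We make no claim about the examples in [8, Sections 4.4–4.6], which lie outside that framework.

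## 4 Appendix. Properties of the eigenfunctions

PROOF OF LEMMA 2.2. The argument is the contraction method of Birkhoff [1]. Bounded measurable functions on $S$, taken modulo constants, form a Banach space with norm $\operatorname{osc}f=\sup f-\inf f$. Let $T_\alpha f=\log Q_\alpha e^f$. This map commutes with the addition of constants, and by Condition 2.1(a) and Jensen's inequality,

$$\sup|T_\alpha f|\le\sup|f|+\log M(\|\alpha\|).$$

Moreover,

$$T^i_\alpha f(y)=\log E\big[e^{\langle\alpha,b_1+\dots+b_i\rangle+f(Y_i)}\,\big|\,Y_0=y\big]$$

is convex in $\alpha$ by Hölder's inequality. Fix $R$, take $\kappa$ from Condition 2.1(b), and let $\|\alpha\|,\|\alpha'\|\le R$.

*Contraction.* For bounded $f,f'$ put $f_\tau=f'+\tau(f-f')$. The derivative of $T^m_\alpha f_\tau(y)$ in $\tau$ is $\int(f-f')\,d\pi_y$, where $\pi_y$ is the probability measure proportional to $e^{f_\tau(z)}Q_\alpha^m(y,dz)$. Applying (b) to both the measure and its normalizing constant gives $\pi_y\ge\kappa^2\pi_{y_*}$ for all $y$. The oscillation in $y$ of the derivative is thus at most $(1-\kappa^2)\operatorname{osc}(f-f')$. Integrating over $\tau\in[0,1]$,

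$$\operatorname{osc}(T^m_\alpha f-T^m_\alpha f')\le(1-\kappa^2)\operatorname{osc}(f-f'). \tag{4.1}$$

*Existence, uniqueness and boundedness.* By (4.1), $T_\alpha^m$ has a unique fixed point $h_\alpha$ modulo constants, which we normalize to vanish at $y_*$. Since $T_\alpha h_\alpha$ is also a fixed point, $T_\alpha h_\alpha=h_\alpha+H(\alpha)$ for some number $H(\alpha)$. This is (2.1).

Conversely, any solution of (2.1) satisfies $e^{mH+h}=Q_\alpha^me^h$, so (b) gives $\operatorname{osc}h\le\log(1/\kappa)$. Every solution is therefore a bounded fixed point. This proves uniqueness, and also that $|h_\alpha|\le\log(1/\kappa)$.

*Lipschitz continuity.* On the ball $\|a\|\le R+1$, the convex function $a\mapsto T^m_ah_{\alpha'}(y)$ is bounded in absolute value by $N=\log(1/\kappa)+m\log M(R+1)$. It is therefore $2N$-Lipschitz on the ball $\|a\|\le R$, for every $y$. Together with (4.1), this gives

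$$\operatorname{osc}(h_\alpha-h_{\alpha'})=\operatorname{osc}(T^m_\alpha h_\alpha-T^m_{\alpha'}h_{\alpha'})\le(1-\kappa^2)\operatorname{osc}(h_\alpha-h_{\alpha'})+4N\|\alpha-\alpha'\|.$$

Both functions vanish at $y_*$, so $\sup|h_\alpha-h_{\alpha'}|\le4N\kappa^{-2}\|\alpha-\alpha'\|$.

*Convexity.* We have $T_\alpha^ih_\alpha(y_*)=iH(\alpha)$ and $|T^i_\alpha0-T^i_\alpha h_\alpha|\le\sup|h_\alpha|$. Hence $H(\alpha)=\lim_{i\to\infty}i^{-1}T^i_\alpha0(y_*)$ is a limit of convex functions. ∎
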